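# The Optimal Organization Exponent for Budgeted Multi-Agent Synergy

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchy of weak agents can beat one strong agent at equal cost, provided that enough signal survives each lossy hand-off. Liu, Kong and Pei determined when this happens for regular majority trees. We ask the same question about the *best* hierarchy, allowing any tree, compute allocation, message code, follow-up questioning and stopping rule.

Suppose each token has fidelity $\gamma$ and each agent reads at most $W$ tokens on average. We prove that weak signal can be amplified if and only if $2\gamma^2W>1+\gamma$, and we give the optimal organization exponent $s^\star(W,\gamma)$ in closed form for all $W$ and $\gamma$. Organization saves an unbounded factor over a single agent with scaling exponent $\beta$ exactly when $s^\star>\beta$. The critical window lies strictly below the Kesten–Stigum value $\gamma^{-2}$. The converse rests on a data processing inequality for variable-length conversations.

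We also locate the transition for two kinds of hard window. When each child has a fixed token quota, no code or debate protocol improves asymptotically on majority voting, and the critical window is $(\pi/2+o(1))\gamma^{-2}$ as $\gamma\to0$. When agents may clear their context and retry, the critical window is exactly $(1+\sqrt{1-\gamma^2})/(2\gamma)$.

## 1 Introduction

A designer with a fixed budget can spend it on one strong agent or on an organization of weak ones. Liu, Kong and Pei (2026) compare these options when the organization is a $b$-ary majority tree whose edges have fidelity $\gamma$. With independent errors, each layer multiplies a small bias by $\alpha=\gamma f_b'(0)$, where $f_b'(0)\sim\sqrt{2b/\pi}$ is the slope of the majority map. The tree amplifies when $\alpha>1$. Its bias then grows with the budget at the exponent $s=\log\alpha/\log b$, and it outpaces a single agent with exponent $\beta$ when $s>\beta$.

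These statements concern one protocol. When they predict failure, the cause could be the constraints, or it could be the choice of majority voting. Agent systems send confidence reports, debate, ask follow-up questions, stop early and retry. Liu, Kong and Pei name richer messages and multi-round interaction as open directions. Deciding whether synergy is *possible* requires optimizing over such protocols.

**The optimal hierarchy.** We solve this optimization exactly when the window $W$ bounds the mean number of tokens that an agent reads. Put $r=(1+\gamma)/(1-\gamma)$ and $n_k=\gamma W/k$. The optimal exponent is

$$
s^\star(W,\gamma)=\max\left\{0,\ \max_{k\in\mathbb N,\ 1\le k<\gamma W}\ \frac{\log\big(n_k(1-r^{-k})\big)}{2\log n_k}\right\},
\tag{1}
$$

where an empty inner maximum is ignored.

The gain over voting can be large. For $W=5$ and $\gamma=0.6$, the majority tree has exponent $0.073$, while $s^\star\approx0.420$. The budget needed to amplify a bias $\mu$ falls from about $\mu^{-13.7}$ to about $\mu^{-2.4}$.

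**What moves the phase boundary.** We find the smallest window that permits amplification under three rules.

| Window rule | Critical window | Statement |
|---|---|---|
| Fixed quota per child | $(\pi/2+o(1))\,\gamma^{-2}$ as $\gamma\to0$ | Theorem 4 |
| Bounded on average | exactly $(1+\gamma)/(2\gamma^2)$ | Theorem 1 |
| Hard, with restarts | exactly $(1+\sqrt{1-\gamma^2})/(2\gamma)$ | Theorem 5 |

The first entry matches majority voting, although it allows arbitrary codes and debate. The other two lie below $\gamma^{-2}$, which is a lower bound for every network with fixed wiring (Evans and Schulman, 1999). At low fidelity, the boundary therefore depends on what a reader may skip or discard. Richer messages alone do not move it.

**Organization.** Section 2 defines the model. Section 3 treats average windows, and Section 4 treats hard windows. Section 5 discusses earlier work and limitations. Complete proofs are in the appendices.

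## 2 Framework

### 2.1 Tasks and single-agent scaling

The truth is $Y\in\{-1,+1\}$. A leaf agent with compute $x\ge1$ casts a vote with bias
$$\mu_0(x)=\min\{1,\kappa x^\beta\},\qquad \kappa,\beta>0 .$$
Small $\kappa$ means a hard task. Different leaves may receive different amounts of compute.

For $\theta\in[-1,1]$, let $P_\theta$ be the law under which the votes are independent and leaf $i$ has mean $\theta\mu_0(x_i)$. The task corresponds to $\theta=Y$. Other values of $\theta$ describe instances on which all leaves are less reliable. An output $\widehat Y\in\{-1,+1\}$ has bias
$$\mu_{\rm out}=\tfrac12\big(E_1\widehat Y-E_{-1}\widehat Y\big).$$

### 2.2 Communication and protocols

A token is a sign sent through a binary symmetric channel of fidelity $\gamma\in(0,1)$. Tokens are flipped independently with probability $\varepsilon=(1-\gamma)/2$. We write $\bar\varepsilon=1-\varepsilon$, so that $r=\bar\varepsilon/\varepsilon$.

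A *hierarchy* is a finite rooted tree. Each internal agent draws private coins and then repeats the following step. Based on its coins and all tokens received so far, it either stops or selects a child and a *question*. A question is any $\pm1$-valued function of that child's state. The answer arrives as one noisy token.

When a child is first selected, its subtree is run to completion. The *state* of an agent consists of its coins and its transcript, or its coins and its vote if it is a leaf. The root outputs a function of its state. Coins take finitely many values and the number of steps is bounded, with no restriction on either bound.

Questions are free and noiseless, and they may depend on the whole transcript. The model thus includes error-correcting codes, confidence reports, cross-examination, and multi-round debate among siblings who see the parent's transcript.

### 2.3 Budget and context constraints

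A run costs the compute of the leaves that are run, plus a fixed amount $c\ge0$ per token. The *budget* $B$ is the supremum over $\theta$ of the expected cost. We consider three window rules, each imposed on every agent.

- **Average window.** Given that the agent is run, it reads at most $W$ tokens in expectation, under every $P_\theta$.
- **Fixed quotas.** Child $j$ supplies a predetermined number $m_j\ge1$ of tokens, with $\sum_jm_j\le W$. The questions and the speaking order remain adaptive.
- **Restarts.** The agent makes independent, identically distributed attempts. Each attempt reads at most $W$ tokens adaptively from fresh runs of the children. A function of the attempt's coins and transcript decides whether to accept it, and acceptance has positive probability. The first accepted attempt becomes the state. The others are forgotten, but are charged to the budget.

In the last two rules $W$ is an integer. A rule *permits amplification* if there is $\delta>0$ such that, for every $\mu>0$, some admissible hierarchy with leaves of bias $\mu$ has $\mu_{\rm out}\ge\delta$.

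## 3 Average Windows: Phase Transition and Optimal Exponent

### 3.1 The main theorem

Define the per-layer gain
$$\Lambda=\frac{2\gamma^2W}{1+\gamma}.$$
The quantity $n_k(1-r^{-k})$ decreases in $k$ and equals $\Lambda$ at $k=1$. Hence $s^\star>0$ exactly when $\Lambda>1$. In all cases $s^\star<1/2$.

**Theorem 1 (Optimal hierarchies).** *Impose an average window $W>0$.*

1. *(Phase transition.) Amplification is possible if and only if $\Lambda>1$. If $\Lambda\le1$ and all leaves have bias at most $\mu$ and depth at least $L$, then*
$$\arcsin\mu_{\rm out}\le\Lambda^{L/2}\arcsin\mu .$$

2. *(Budget bound.) Let $u=\max\{s^\star,\beta\}$ and $\sigma=\min\{u,1/2\}$. Every hierarchy with budget $B$ satisfies*
$$\mu_{\rm out}\le\frac\pi2\big(\kappa^{1/u}B\big)^{\sigma}.$$

3. *(Exact exponent.) There is $\delta_0=\delta_0(W,\gamma)>0$ such that, for each fixed $\delta\in(0,\delta_0]$, the least budget that achieves $\mu_{\rm out}\ge\delta$ is*
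$$\kappa^{-1/\max\{s^\star,\beta\}+o(1)}\qquad(\kappa\to0).$$

A single agent needs budget $(\delta/\kappa)^{1/\beta}$. If $s^\star>\beta$, organization saves a power of $1/\kappa$. If $s^\star\le\beta$, part 2 shows that it saves at most a constant factor.

### 3.2 How much a variable-length conversation can reveal

Let $I_v$ be the Fisher information about $\theta$ in the state of agent $v$. Let $\eta:[0,\infty)\to[0,1)$ be the concave piecewise linear function with
$$\eta(k/\gamma)=1-r^{-k},\qquad k=0,1,2,\dots$$
Its initial slope is $2\gamma^2/(1+\gamma)$.

**Theorem 2 (Variable-length data processing).** *Fix $\theta\in(-1,1)$ and an agent $v$. Let $q_j$ be the probability that $v$ runs child $j$, and let $t_j$ be the expected number of tokens it reads from $j$. Then*
$$I_v\le\sum_{j:\,q_j>0}q_j\,\eta(t_j/q_j)\,I_j .$$

**Proof sketch.** The information that remains inside a child is the posterior variance of its score. Let $G$ be the piecewise linear interpolation of $\log_r$ at the powers of $r$. Whatever the question, one token lowers $G$ of this variance by at most $\gamma$ in expectation. Optional stopping and Jensen's inequality finish the argument. Details are in Appendix A. ∎

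### 3.3 An optimal organization

**Proposition 3 (Achievability).** *Suppose $\Lambda>1$. There is $\delta_0>0$ with the following property. For every $s\in(0,s^\star)$ there is $C$ such that, for every $\mu\in(0,1]$, some hierarchy with average window $W$ and unit-compute leaves of bias $\mu$ has*
$$\mu_{\rm out}\ge\delta_0\qquad\text{and}\qquad B\le C\mu^{-1/s}.$$
*No agent in it ever reads more than $C$ tokens.*

**Proof sketch.** Each agent is active with small probability and otherwise has nothing to report. An active parent screens many children. It repeatedly asks each whether it has a report, and drops the child once "no" leads by $k$.

An idle child costs $k/\gamma$ tokens on average, and an active child passes with probability $1-r^{-k}$. Reports are so rare that they can be read almost noiselessly at negligible average cost. Per layer, cost grows by $n_k$ and information grows by $n_k(1-r^{-k})$. Details are in Appendix C. ∎

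**Design takeaway.** The optimal hierarchy manages by exception. Its exponent is set by one integer, the patience $k$. It needs no feedback to the children, since each child can write a fixed message that its parent stops reading early.

## 4 Hard Windows: Fixed Quotas and Restarts

### 4.1 Codes and debate do not move the boundary

Let $\Phi$ be the standard normal distribution function. Put
$$a_\gamma=\sqrt{2/\pi}\,\log\frac1{1-\gamma},\qquad \bar\alpha=a_\gamma\big(\sqrt W+1\big).$$

**Theorem 4 (Fixed quotas).** *Impose fixed quotas with window $W$.*

1. *If $\bar\alpha\le1$ and all leaves have bias at most $\mu<1$ and depth at least $L$, then*
$$\Phi^{-1}\Big(\frac{1+\mu_{\rm out}}2\Big)\le\bar\alpha^{L}\,\Phi^{-1}\Big(\frac{1+\mu}2\Big).$$
*The least window that permits amplification is $(\pi/2+o(1))\gamma^{-2}$ as $\gamma\to0$.*

2. *Suppose all quotas are at most $m$, that $\beta\le s\le1/2$, and that $a_\gamma(m^sW^{1/2-s}+1)\le1$. Then $\mu_{\rm out}\le2\kappa B^s$.*

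Take $m=1$ and a fixed $\beta<1/2$, and let $W\to\infty$. Part 2 excludes unbounded savings when $\gamma\le(1-o(1))\sqrt{\pi/2}\,W^{\beta-1/2}$. Up to the factor $1+o(1)$, this is the boundary $\alpha=W^\beta$ of Liu, Kong and Pei.

**Proof sketch.** One child may fill much of the window, so the central limit theorem does not apply. We show instead that every score is dominated in convex order by a Gaussian. A one-dimensional isoperimetric inequality carries this domination through a message of any length, with the constant $\sqrt{2/\pi}$. Details are in Appendix D. ∎

### 4.2 Restarts shrink the critical window quadratically

**Theorem 5 (Restarts).** *Allow restarts with window $W$, and put*
$$\Gamma=\frac{2\gamma W}{1+\sqrt{1-\gamma^2}} .$$
*Amplification is possible if and only if $\Gamma>1$. In that case a budget polynomial in $1/\mu$ suffices for unit-compute leaves of bias $\mu$. If $\Gamma\le1$ and all leaves have bias at most $\mu<1$ and depth at least $L$, then*
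$$\operatorname{artanh}\mu_{\rm out}\le\Gamma^L\operatorname{artanh}\mu .$$

**Proof sketch.** Rejection can select extreme transcripts, but it cannot widen the range of the log-likelihood ratio. That range is multiplied by at most $\Gamma$ per layer. An agent attains this rate by guessing an answer and retrying until $W$ children confirm the guess. Details are in Appendix E. ∎

For $W=3$, majority voting needs $\gamma>2/3$. An average window needs only $\gamma>1/2$, and restarts need only $\gamma>12/37$.

## 5 Discussion and Limitations

**Relationship to prior results.** Recursive noisy majority goes back to von Neumann (1956). Hajek and Weller (1991) and Evans and Schulman (2003) proved that its threshold is optimal among formulas of odd fan-in, in which each child sends one bit. Theorem 4 extends this asymptotically to messages of any length and to interaction.

Information decays in every fixed network with fan-in $W$ when $W\gamma^2<1$ (Evans and Schulman, 1999; Polyanskiy and Wu, 2017). This is the analogue of the bound of Kesten and Stigum (1966). Makur, Mossel and Polyanskiy (2020) discuss the gap between it and the majority threshold. Theorems 1 and 5 cross that bound because reading is adaptive. Recent work on agent networks treats other models, including block-majority hierarchies (McCaul, 2026) and networks of linear predictors (Bateni et al., 2026).

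Several of our tools have clear ancestors.

- Theorem 2 follows the pattern of the converse of Burnashev (1976), which bounds the drift of the logarithm of posterior entropy. We use posterior variance and an interpolated logarithm, which yields the exact constant.
- Score calculus for interactive protocols appears in Barnes, Han and Özgür (2020).
- The screening test is Wald's sequential test, as used in quickest search (Lai et al., 2011; Chandrasekaran and Karp, 2014).
- Gaussian domination is an infinitesimal form of Gaussian differential privacy (Dong, Roth and Su, 2022). Lemma 9 is the corresponding form of concurrent composition (Lyu, 2022; Vadhan and Zhang, 2023).
- The reduction to exponential profiles in Lemma 7 is standard in isoperimetry (Milman, 2015). Lemma 10 uses a comparison in the style of Brascamp and Lieb (1976).
- Theorem 5 uses the projective metric of Birkhoff (1957). Gaining accuracy by waiting for rare observations is an idea of Hellman and Cover (1970).

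**What the results do and do not cover.** An average window is a rate limit. The peak load in Proposition 3 is independent of $\mu$, but it is much larger than $W$, and the constants are poor. All three rules concern trees, binary tokens, and children that finish their own reading before they answer.

The constructions assume independent errors given $Y$. The upper-bound proofs apply to $\frac12(E_\theta-E_{\theta'})\widehat Y$ for any $\theta,\theta'$. They therefore persist when all leaves share a random task difficulty. We do not treat the sibling-level $\rho$-shared model of Liu, Kong and Pei.

**Extensions beyond our scope.** Consider a hard cap with an adaptive choice of speaker and no restarts. Our results place its critical window between $(1+\gamma)/(2\gamma^2)$ and $(\pi/2+o(1))\gamma^{-2}$. The constant remains open, as does the optimal exponent with restarts.

## 6 Conclusion

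Under an average window, the comparison between one agent and the best hierarchy has an exact answer: organization gives unbounded savings if and only if the exponent (1) exceeds $\beta$. Under fixed quotas, majority voting already attains the asymptotic collapse threshold. Adaptive reading and restarts both lower that threshold, and we have computed the new thresholds exactly.

## Proof Roadmap

Appendix A proves Theorem 2. Appendix B derives Theorem 1 from Theorem 2 and Proposition 3. Appendices C, D and E prove Proposition 3, Theorem 4 and Theorem 5, respectively.

## A Variable-Length Data Processing

### A.1 Scores

For $\theta\in(-1,1)$, the support of each state does not depend on $\theta$. Let $h_v$ be the score of the state of $v$, that is, the $\theta$-derivative of its log-probability. Then $Eh_v=0$ and $I_v=Eh_v^2$.

Sample the states of all children of $v$ in advance. They are independent. Given these states, the probability of a partial transcript is a product of one factor per child, and no factor involves $\theta$. This has two consequences.

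- The children remain independent given the transcript. A token changes only the posterior of the child who sent it.
- The score of $v$ is
$$h_v=\sum_jM_j,\qquad M_j=E[h_j\mid\text{state of }v].\tag{2}$$

### A.2 One token

Let $G:(0,\infty)\to\mathbb R$ be the piecewise linear function with $G(r^i)=i$ for $i\in\mathbb Z$. It is increasing and concave, and $G(rV)=G(V)+1$. Moreover,
$$
\gamma\,G(y)=\begin{cases}\bar\varepsilon\,(y-1),&1/r\le y\le1,\\ \varepsilon\,(y-1),&1\le y\le r.\end{cases}\tag{3}
$$

**Lemma 6.** *Let $(h,X)$ be finite-valued, with $X\in\{\pm1\}$ and $V=\operatorname{Var}h>0$. Let $O$ be $X$ sent through the channel. Then*
$$E\,G\big(\operatorname{Var}(h\mid O)\big)\ge G(V)-\gamma .$$

*Proof.* Put $\lambda=P(X=1)$, $p=P(O=1)$ and $q=1-p$. Then $p,q\in[\varepsilon,\bar\varepsilon]$. Write $V=V_1+V_2+V_3$, where
$$V_1=\lambda\operatorname{Var}(h\mid X=1),\qquad V_2=(1-\lambda)\operatorname{Var}(h\mid X=-1),$$
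$$V_3=\lambda(1-\lambda)\big(E[h\mid X=1]-E[h\mid X=-1]\big)^2 .$$
Observing $O$ changes $\lambda$ and leaves the law of $h$ given $X$ unchanged. By Bayes' rule, the three terms are multiplied by the following factors $(y_+,y_-)$, according as $O=+1$ or $O=-1$:
$$\Big(\frac{\bar\varepsilon}p,\frac\varepsilon q\Big),\qquad\Big(\frac\varepsilon p,\frac{\bar\varepsilon}q\Big),\qquad\Big(\frac{\varepsilon\bar\varepsilon}{p^2},\frac{\varepsilon\bar\varepsilon}{q^2}\Big).$$
All six factors lie in $[1/r,r]$.

By concavity of $G$, applied with weights $V_i/V$, it suffices to show for each pair that
$$D(V):=p\,G(Vy_+)+q\,G(Vy_-)-G(V)\ge-\gamma .$$
On each interval $[r^i,r^{i+1}]$ the function $G$ is linear, so $D$ is concave there. Also $D(rV)=D(V)$. Hence $D(V)\ge D(1)$, and we evaluate $D(1)$ using (3).

For the first pair,
$$\gamma D(1)=\varepsilon(\bar\varepsilon-p)+\bar\varepsilon(\varepsilon-q)=-\gamma(\bar\varepsilon-p)\ge-\gamma^2 .$$
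The second pair is symmetric.

For the third pair, assume by symmetry that $p\le q$. Then $y_-<1$. If also $y_+<1$, then
$$\gamma D(1)=\bar\varepsilon\Big(\frac{\varepsilon\bar\varepsilon}{pq}-1\Big)\ge\bar\varepsilon\,(4\varepsilon\bar\varepsilon-1)\ge-\gamma^2 .$$
If $y_+\ge1$, use $\varepsilon^2/p\ge2\varepsilon-p$ and $\bar\varepsilon^2/q\ge2\bar\varepsilon-q$ to obtain
$$\gamma D(1)=\bar\varepsilon\,\frac{\varepsilon^2}p-\varepsilon p+\varepsilon\,\frac{\bar\varepsilon^2}q-\bar\varepsilon q\ \ge\ 4\varepsilon\bar\varepsilon-1=-\gamma^2 .\qquad∎$$

### A.3 Proof of Theorem 2

Let $R_j$ be the posterior variance of $h_j$ when $v$ stops. By (2), conditional independence and the law of total variance,
$$I_v=\sum_j\big(I_j-ER_j\big).$$
A child with $I_j=0$ or $q_j=0$ contributes nothing. Fix any other child $j$. Its posterior variance stays positive, because $\gamma<1$.

By Lemma 6, applied to $h_j/\sqrt{I_j}$ under the current posterior, the process
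$$G\big(\text{current posterior variance of }h_j\,/\,I_j\big)+\gamma\cdot(\text{tokens read from }j\text{ so far})$$
is a submartingale. It starts at $0$, and it stays at $0$ if $j$ is never run. The horizon is bounded, so optional stopping gives
$$E\big[G(R_j/I_j)\mid j\text{ is run}\big]\ge-\gamma t_j/q_j .$$
Since $G^{-1}(-\gamma t)=1-\eta(t)$, Jensen's inequality yields
$$E[R_j/I_j\mid j\text{ is run}]\ge1-\eta(t_j/q_j).$$
If $j$ is not run, then $R_j=I_j$. Hence $I_j-ER_j\le q_j\,\eta(t_j/q_j)\,I_j$. ∎

## B Proof of Theorem 1

Let $f(\theta)=E_\theta\widehat Y$. We may assume that $\widehat Y$ is not constant, so that $|f|<1$ on $(-1,1)$. By Cauchy–Schwarz,
$$|f'|=|\operatorname{Cov}(\widehat Y,h_{\rm root})|\le\sqrt{(1-f^2)\,I_{\rm root}} .\tag{4}$$
A leaf of bias $\mu_i$ has information $\mu_i^2/(1-\theta^2\mu_i^2)$.

**Part 1.** Since $\eta(t)\le2\gamma^2t/(1+\gamma)$ and $\sum_jt_j\le W$, Theorem 2 gives $I_v\le\Lambda\max_jI_j$. For $\Lambda\le1$ it follows that
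$$I_{\rm root}\le\Lambda^L\mu^2/(1-\theta^2\mu^2).$$
Integrating (4) gives
$$|\arcsin f(1)-\arcsin f(-1)|\le2\Lambda^{L/2}\arcsin\mu .$$
The stated bound follows from $|\sin x-\sin y|\le2\sin(|x-y|/2)$ for $x,y\in[-\pi/2,\pi/2]$. In particular $\mu_{\rm out}\le\mu$, so amplification fails. For $\Lambda>1$, Proposition 3 gives amplification.

**Part 2.** We have $s^\star\le\sigma\le1/2$. For every $k\ge1$,
$$n_k(1-r^{-k})\le n_k^{2\sigma}.$$
This follows from (1) when $n_k>1$, and from $n_k\le n_k^{2\sigma}$ when $n_k\le1$. Equivalently, the inequality
$$\eta(t)\le(t/W)^{1-2\sigma}\tag{5}$$
holds at every breakpoint $t=k/\gamma$. The right side is concave and nonnegative, so (5) holds for all $t>0$.

Fix $\theta\in(-1,1)$. Let $B_v$ be the expected cost of running $v$, and put $K=\kappa^{2\sigma/u}/(1-\theta^2)$. We show by induction that $I_v\le KB_v^{2\sigma}$.

For a leaf with compute $x\ge1$,
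$$(1-\theta^2)I_v\le\mu_0(x)^2\le\min\{1,(\kappa^{1/u}x)^{2u}\}\le(\kappa^{1/u}x)^{2\sigma}.$$

For an internal agent, the decision to run a child is independent of that child's run. Hence $B_v\ge\sum_jq_jB_j$. By Theorem 2, inequality (5) and Hölder's inequality,
$$I_v\le K\sum_j\Big(\frac{t_j}W\Big)^{1-2\sigma}(q_jB_j)^{2\sigma}\le K\Big(\sum_jq_jB_j\Big)^{2\sigma}\le KB_v^{2\sigma}.$$
Now (4) gives
$$\mu_{\rm out}\le\tfrac12\int_{-1}^1\sqrt{I_{\rm root}}\,d\theta\le\tfrac\pi2(\kappa^{1/u}B)^\sigma .$$

**Part 3.** Part 2 gives $B\ge(2\delta/\pi)^{1/\sigma}\kappa^{-1/u}$. If $\beta\ge s^\star$, a single leaf matches this exponent. If $\beta<s^\star$, apply Proposition 3 with $\mu=\kappa$ and let $s\uparrow s^\star$. ∎

## C Proof of Proposition 3

Let $k$ attain the maximum in (1), and put $\pi_k=1-r^{-k}$. Choose $n\in(1/\pi_k,\,n_k)$ so close to $n_k$ that
$$\frac{\log(n\pi_k)}{2\log n}>s.\tag{6}$$
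We build a block that turns independent votes into one better vote, and then stack blocks.

### C.1 The block

Let $T$ be a large integer, and set
$$M=T^4,\qquad p=n/M,\qquad H=T^3,\qquad N=M^T .$$
The block is a complete $M$-ary tree with levels $0,\dots,T$. Each of the $N$ agents at level $0$ has one further child, which supplies an input vote.

Every agent is independently *active* with probability $p$, and holds two counts in $\{0,\dots,N\}$. An idle agent reads nothing and holds $(0,0)$.

An agent's *report* consists of its two counts in binary, with each bit repeated $R$ times and decoded by majority. By Hoeffding's inequality we can choose an odd $R=O(\log N)$ that makes the error probability per bit at most $N^{-4}$. A report then has length $\ell=O(T^2\log^2T)$.

- An active agent at level $0$ reads its input vote $R$ times. It holds $(1,0)$ or $(0,1)$ according to the decoded vote.
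- An active agent at a higher level screens each of its $M$ children. It repeatedly asks "are you active?" and sums the received signs. If the sum reaches $-k$, it drops the child. If this has not happened after $H$ tokens, the child *passes* and its report is read. The agent adds the decoded counts, truncating each total at $N$.
- The root votes for the larger of its two counts, and breaks ties with a fair coin.

### C.2 The window

For an idle child, the running sum is a random walk with drift $-\gamma$. It reaches $-k$ in mean time $k/\gamma$. By Markov's inequality, the child passes with probability at most $k/(\gamma H)$. An active child costs at most $H+\ell$ tokens.

The mean load of an agent above level $0$ is therefore at most
$$pM\Big(\frac k\gamma+\frac{k\ell}{\gamma H}+p(H+\ell)\Big)=\frac{nk}\gamma+o(1)\qquad(T\to\infty).$$
This is less than $W$ for large $T$, because $n<n_k$. At level $0$ the mean load is $pR=o(1)$. Neither bound depends on the input votes.

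### C.3 The gain

Let $F(z)$ be the mean output when the inputs $X_1,\dots,X_N$ are independent with mean $z$. It is a polynomial. Negating all inputs swaps the two counts in distribution, so $F$ is odd. Also,
$$F'(0)=E_{z=0}\Big[\text{output}\cdot\sum_iX_i\Big].$$

First suppose that all decoding is correct. Given an active root, let $Q$ be the number of inputs counted at the root, and let $S$ be their sum. The set of counted inputs is independent of the votes. Hence $F'(0)=p\,E|S|$ in this idealized block.

By the gambler's ruin formula, an active child passes with probability $\pi'\ge\pi_k$. Thus $Q$ is generation $T$ of a Galton–Watson process with offspring law $\mathrm{Bin}(M,p\pi')$. The offspring mean is $\nu=n\pi'\ge n\pi_k>1$, and the offspring variance is at most $\nu$. Therefore
$$ES^2=EQ=\nu^T,\qquad ES^4\le3EQ^2\le3\nu^{2T}\frac\nu{\nu-1}.$$
By Hölder's inequality,
$$E|S|\ge\frac{(ES^2)^{3/2}}{(ES^4)^{1/2}}\ge\nu^{T/2}\sqrt{\frac{1-1/\nu}3}.$$

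At most $5N^2$ bits are decoded in the block. The true and idealized outputs thus differ with probability at most $5N^{-2}$, which changes $F'(0)$ by at most $10/N$. So for some $c_1>0$ and all large $T$,
$$g:=F'(0)/2\ge c_1T^{-4}(n\pi_k)^{T/2}.$$
By (6), we can fix $T$ so large that the window constraint holds and $g\ge n^{sT}>1$. There is then $\delta_1\in(0,1)$ with $F(z)\ge gz$ on $[0,\delta_1]$.

### C.4 Stacking blocks

Feed each block with independent copies of the previous stage, and stop at the first stage whose bias is at least $\delta_1$. This takes $J\le\lceil\log(1/\mu)/\log g\rceil$ stages.

A block runs $pn^T\le n^T$ inputs in expectation and reads a bounded number of tokens. The budget is therefore $O(n^{TJ})=O(\mu^{-1/s})$.

The level $\delta_1$ depends on $s$. To remove this dependence, let $\delta_0$ be the level obtained for $s^\star/2$. A number of blocks of that design, independent of $\mu$, raises any bias of at least $\delta_1$ to at least $\delta_0$. Appending them changes the budget by a constant factor. Only two block designs are used, so peak loads are bounded independently of $\mu$. ∎

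## D Fixed Quotas

Write $X\preceq X'$ if $E\psi(X)\le E\psi(X')$ for all convex $\psi$. For centered $X$, define the *profile*
$$J_X(w)=\max\{E[X\phi]:0\le\phi\le1,\ E\phi=w\}.$$
It is concave on $[0,1]$.

We use three standard facts (Shaked and Shanthikumar, 2007, Section 3.A).

- For equal means, $X\preceq X'$ if and only if $E(X-t)_+\le E(X'-t)_+$ for all $t$.
- For centered variables, $X\preceq X'$ if and only if $J_X\le J_{X'}$.
- The order is preserved under independent sums.

Let $Z$ be standard normal. Its profile is $U=\Phi'\circ\Phi^{-1}$. Let $\xi_1,\xi_2,\dots$ be independent fair signs, and put $S_m=\xi_1+\dots+\xi_m$.

### D.1 An isoperimetric inequality

**Lemma 7.** *Let $J$ be concave and positive on $[w_0,w_1]$. Put $d=w_1-w_0$ and $D=\int_{w_0}^{w_1}dw/J(w)$. For $\lambda\in[0,1]$,*
$$d\,U(\lambda)\le\frac D{\sqrt{2\pi}}\,J(w_0+\lambda d).$$

*Proof.* We first show that
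$$E|Z-t|\le t\coth\big(t\sqrt{\pi/2}\big).\tag{7}$$
Both sides are even, so take $t>0$. Put $x=t\sqrt{\pi/2}$ and $\Delta(t)=\coth x-E|Z-t|/t$. We have
$$E|Z-t|=\sqrt{2/\pi}\,e^{-t^2/2}+t\,(2\Phi(t)-1).$$
It follows that $\Delta(0+)=\Delta(\infty)=0$ and
$$\Delta'(t)=\sqrt{\pi/2}\,\Big(\frac{e^{-x^2/\pi}}{x^2}-\frac1{\sinh^2x}\Big).$$
Thus $\Delta'>0$ exactly when $x^{-2}\log(\sinh x/x)>1/(2\pi)$. By the product formula,
$$x^{-2}\log\frac{\sinh x}x=\sum_{i\ge1}x^{-2}\log\Big(1+\frac{x^2}{\pi^2i^2}\Big),$$
which decreases from $1/6$ to $0$. Since $\pi>3$, the function $\Delta$ first increases and then decreases. This proves (7).

The lemma is trivial for $\lambda\in\{0,1\}$. Otherwise let $\bar w=w_0+\lambda d$ and $\bar J=J(\bar w)$. Take a supporting line, so that $J(w)\le\bar J+a(w-\bar w)$. Then
$$D\ge D':=\int_{w_0}^{w_1}\frac{dw}{\bar J+a(w-\bar w)} .$$
If $a=0$, then $\bar JD'/d=1\ge\sqrt{2\pi}\,U(\lambda)$.

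If $a\ne0$, put $y=aD'$. Evaluating the integral gives $e^y=(\bar J+a(1-\lambda)d)/(\bar J-a\lambda d)$, which rearranges to
$$\frac{\bar JD'}d=\lambda y+\frac y{e^y-1}.$$
Take $t=y/\sqrt{2\pi}$. By (7),
$$U(\lambda)\le\lambda t+E(Z-t)_+\le\lambda t+\frac t2\Big(\coth\frac y2-1\Big)=\frac1{\sqrt{2\pi}}\Big(\lambda y+\frac y{e^y-1}\Big).\qquad∎$$

### D.2 One child

**Lemma 8.** *Suppose a child has score $h\preceq AZ$. Question it for $m$ tokens with any deterministic adaptive strategy, and let $M$ be the final posterior mean of $h$. Then $M\preceq a_\gamma AS_m$.*

*Proof.* Let $\phi\in[0,1]$ be a function of the transcript, and let $w(z)=E[\phi\mid\text{child's state}=z]$. Suppose $w$ takes its minimum $w_0$ at $z_0$ and its maximum $w_1$ at $z_1$. If $w_0=w_1$, then $E[M\phi]=0$. Otherwise $0<w_0<w_1<1$, since every transcript has positive probability.

For $g\in[-\gamma,\gamma]$, define a law on transcripts as follows. Where $z_0$ and $z_1$ give the same answer, the token has its usual law. Where they differ, the token has mean $g$ times the answer of $z_1$. Let $\tilde w(g)$ be the mean of $\phi$ under this law. Then $\tilde w(-\gamma)=w_0$ and $\tilde w(\gamma)=w_1$.

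The score in $g$ is a martingale with $m$ increments, each bounded by $1/(1-|g|)$. A centered variable in $[-b,b]$ is dominated by $b\xi_1$. Replacing the increments one at a time, starting from the last, shows that this score is dominated by $S_m/(1-|g|)$. With $J=J_{S_m}$, it follows that $\tilde w'\le J(\tilde w)/(1-|g|)$. Hence
$$\int_{w_0}^{w_1}\frac{dw}{J(w)}\le2\log\frac1{1-\gamma}.$$

Let $\lambda$ be the mean of $(w(z)-w_0)/(w_1-w_0)$, a variable with values in $[0,1]$. Then $E\phi=w_0+\lambda(w_1-w_0)$. Since $Eh=0$, Lemma 7 gives
$$E[M\phi]=E[h\,w(z)]\le(w_1-w_0)\,A\,U(\lambda)\le a_\gamma A\,J(E\phi).\qquad∎$$

### D.3 Many children

**Lemma 9.** *Under fixed quotas $m_j$, suppose that $h_j\preceq A_jZ$ for every child $j$ of $v$. Then*
$$h_v\preceq a_\gamma\sum_jA_jS^{(j)}_{m_j},$$
*where the sums $S^{(j)}_{m_j}$ are independent.*

*Proof.* A *position* $x$ of child $j$ consists of its current posterior and its remaining quota. Let $\psi_x(t)$ be the maximum of $E(M_j-t)_+$ over the finitely many deterministic ways to question that child alone, starting from $x$.

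This function is convex and piecewise linear. It vanishes for large $t$, and equals the current posterior mean minus $t$ for very negative $t$. Hence $\psi_x(t)=E(D_x-t)_+$ for a finite-valued variable $D_x$ with that mean.

Suppose a question moves $x$ to a random position $x'$. By the definition of $\psi_x$, we have $E\psi_{x'}(t)\le\psi_x(t)$ for every $t$. So the mixture $D_{x'}$ is dominated by $D_x$.

For convex $\psi$, consider the function $(x_j)_j\mapsto E\psi(\sum_jD_{x_j})$, with independent summands. By the preceding paragraph, it is a supermartingale along any protocol, however the questions are interleaved. At the end, $D_{x_j}=M_j$. At the start, $D_{x_j}\preceq a_\gamma A_jS_{m_j}$ by Lemma 8. The claim follows from (2). ∎

**Lemma 10.** *For every finite real vector $b$, $\ \sum_ib_i\xi_i\preceq(\|b\|_2+\|b\|_\infty)Z$.*

*Proof.* Assume $b\ne0$. Let $v>b_i^2$ and $v'=v^2/(v-b_i^2)$. The density of $b_i\xi_i+\sqrt v\,Z$, divided by that of $\sqrt{v'}Z$, is proportional to
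$$\cosh(b_ix/v)\,e^{-b_i^2x^2/(2v^2)},$$
which is nonincreasing in $|x|$. The first variable is therefore stochastically smaller in absolute value. Both are symmetric, so $b_i\xi_i+\sqrt v\,Z\preceq\sqrt{v'}Z$.

Put $v_0=\|b\|_\infty(\|b\|_\infty+\|b\|_2)$. By Jensen's inequality, adding an independent $\sqrt{v_0}Z$ only increases the sum in convex order. Now absorb the signs one at a time. Sign $i$ raises the variance by
$$\frac{b_i^2v}{v-b_i^2}\le b_i^2\Big(1+\frac{\|b\|_\infty}{\|b\|_2}\Big).$$
The final variance is at most $(\|b\|_2+\|b\|_\infty)^2$. ∎

### D.4 Proof of Theorem 4

A leaf of bias $\mu_i$ votes $+1$ with probability $p_i=(1+\theta\mu_i)/2$. The profile of its score is the tent function with peak $\mu_i/2$ at $p_i$. Since $U$ is concave, $h_i\preceq A_iZ$ with $A_i=\mu_i/(2U(p_i))$.

By Lemmas 9 and 10, every agent satisfies $h_v\preceq A_vZ$, where
$$A_v=a_\gamma\Big[\Big(\sum_jm_jA_j^2\Big)^{1/2}+\max_jA_j\Big].\tag{8}$$
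Let $p(\theta)=P_\theta(\widehat Y=1)$. Then $|p'|\le A_{\rm root}U(p)$ and $\mu_{\rm out}=p(1)-p(-1)$. As before, we may assume that $\widehat Y$ is not constant.

**Part 1.** By (8), $A_v\le\bar\alpha\max_jA_j$. The leaf value $A_i$ increases with $\mu_i$. Therefore
$$\Big|\frac d{d\theta}\Phi^{-1}(p(\theta))\Big|\le\bar\alpha^L\,\frac d{d\theta}\Phi^{-1}\Big(\frac{1+\theta\mu}2\Big).$$
Integrate over $\theta$. Among intervals of a given length, the centered one has the largest Gaussian mass, and this gives the stated bound.

Thus amplification requires $\bar\alpha>1$, which forces $W\ge(\pi/2-o(1))\gamma^{-2}$. Conversely, for odd $W$ the majority tree amplifies when $\gamma f_W'(0)>1$ (Liu, Kong and Pei, 2026), and
$$f_W'(0)=W\,2^{1-W}\binom{W-1}{(W-1)/2}\sim\sqrt{2W/\pi}.$$

**Part 2.** We may assume $\kappa B^s\le1/2$. All leaves are run, so $\mu_i\le\kappa x_i^s\le1/2$. Hence $A_i\le Kx_i^s$, where $K=\kappa/(2U(1/4))$.

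Let $X_v$ be the total leaf compute in the subtree of $v$. By Hölder's inequality,
$$\sum_jm_jX_j^{2s}\le m^{2s}\sum_jm_j^{1-2s}X_j^{2s}\le m^{2s}W^{1-2s}X_v^{2s}.$$
So (8) and the hypothesis give $A_v\le KX_v^s$ by induction. Finally,
$$\mu_{\rm out}\le2U(1/2)\,KB^s\le2\kappa B^s,$$
because $U(1/2)\le2U(1/4)$ by concavity. ∎

## E Restarts

Put $\tau=\gamma/(1+\sqrt{1-\gamma^2})$, so that $\Gamma=2W\tau$. If a child gives a certain answer with probability $\lambda$, that answer is received with probability $\varepsilon+\gamma\lambda$. By Cauchy–Schwarz,
$$
\frac{d\log(\varepsilon+\gamma\lambda)}{d\operatorname{logit}\lambda}=\frac\gamma{\varepsilon/\lambda+\bar\varepsilon/(1-\lambda)}\le\frac\gamma{(\sqrt\varepsilon+\sqrt{\bar\varepsilon})^2}=\tau .\tag{9}
$$
Equality holds at $\lambda^\star=\sqrt\varepsilon/(\sqrt\varepsilon+\sqrt{\bar\varepsilon})$.

### E.1 Collapse

Let $\Delta_v$ be the maximum minus the minimum of $\log(P_1/P_{-1})$ over the states of $v$. A leaf has $\Delta_v\le4\operatorname{artanh}\mu$.

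Consider one attempt by $v$, and let $\Delta=\max_j\Delta_j$. Conditioning on a partial transcript reweights both laws of a child by the same function. The range of their log-ratio therefore has unchanged length. So for any next question, the log-odds of the answer under the two hypotheses differ by at most $\Delta$.

By (9), each token changes the attempt's log-likelihood ratio by at most $\tau\Delta$. That ratio thus ends in $[-W\tau\Delta,W\tau\Delta]$. Conditioning on acceptance restricts its domain and adds a constant. Hence $\Delta_v\le\Gamma\Delta$.

If $\Gamma\le1$, then $\Delta_{\rm root}\le4\Gamma^L\operatorname{artanh}\mu$. The log-odds of the output under the two hypotheses differ by at most $\Delta_{\rm root}$. This gives $\mu_{\rm out}\le\tanh(\Delta_{\rm root}/4)$, as claimed.

### E.2 Amplification

Give each agent a type $y\in\{\pm1\}$. In each attempt it draws a guess $g$, equal to $y$ with probability $\lambda^\star$ and to $-y$ otherwise. The root instead uses a fair guess. An agent's vote is its accepted guess.

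- An agent at the lowest level reads one leaf. It accepts if the token equals $g$.
- Any other agent reads the votes of $W$ fresh children of type $g$, one token each. It accepts if all $W$ tokens equal $g$.

Acceptance shifts the log-odds of the guess $+1$ by an amount that does not depend on the agent's own type. Call this amount $Y\ell_t$ at level $t$. At the lowest level, $\ell_0=2\operatorname{artanh}(\gamma\mu)$.

Define
$$\omega(\ell)=\varepsilon+\gamma\operatorname{logit}^{-1}\big(\operatorname{logit}\lambda^\star+\ell\big).$$
At level $t+1$, the guess $g$ is accepted with probability $\omega(gY\ell_t)^W$. Hence
$$\ell_{t+1}=W\log\frac{\omega(\ell_t)}{\omega(-\ell_t)} .$$
By the equality case of (9), this map has slope $\Gamma$ at $0$.

If $\Gamma>1$, then $\ell_t$ exceeds a positive constant, independent of $\mu$, after $O(1+\log(1/\mu))$ levels. Place the root at that level. Its bias is $\tanh(\ell_t/2)$.

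Each attempt is accepted with probability at least $\varepsilon^W$. By Wald's identity, each level multiplies the expected cost by at most a constant. The budget is therefore polynomial in $1/\mu$. ∎

## References

- L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz and S. Taherijam. Optimal networks for agentic information aggregation. arXiv:2609.35537, 2026.
- G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. AMS*, 1957.
- H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- M. V. Burnashev. Data transmission over a discrete channel with feedback: random transmission time. *Probl. Inf. Transm.*, 1976.
- K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. *COLT*, 2014.
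- J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. *JRSS B*, 2022.
- W. Evans and L. J. Schulman. Signal propagation and noisy circuits. *IEEE Trans. Inf. Theory*, 1999.
- W. Evans and L. J. Schulman. On the maximum tolerable noise of $k$-input gates for reliable computation by formulas. *IEEE Trans. Inf. Theory*, 2003.
- B. Hajek and T. Weller. On the maximum tolerable noise for reliable computation by formulas. *IEEE Trans. Inf. Theory*, 1991.
- M. E. Hellman and T. M. Cover. Learning with finite memory. *Ann. Math. Statist.*, 1970.
- H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.
- L. Lai, H. V. Poor, Y. Xin and G. Georgiadis. Quickest search over multiple sequences. *IEEE Trans. Inf. Theory*, 2011.
- B. Liu, L. Kong and J. Pei. Phase transition for budgeted multi-agent synergy. arXiv:2601.17311, 2026.
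- X. Lyu. Composition theorems for interactive differential privacy. *NeurIPS*, 2022.
- A. Makur, E. Mossel and Y. Polyanskiy. Broadcasting on random directed acyclic graphs. *IEEE Trans. Inf. Theory*, 2020.
- G. McCaul. The phases of hierarchy. arXiv:2611.33566, 2026.
- E. Milman. Sharp isoperimetric inequalities and model spaces for the curvature-dimension-diameter condition. *J. Eur. Math. Soc.*, 2015.
- Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.
- M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.
- S. Vadhan and W. Zhang. Concurrent composition theorems for differential privacy. *STOC*, 2023.
- J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.
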